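# A BARRIER METHOD FOR STATE CONSTRAINTS WITH A NEARLY OPTIMAL NUMBER OF BLACK-BOX PDE SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many state and adjoint solves are needed in strongly convex optimal control with a linear PDE and pointwise state constraints. We assume a Hilbert space of controls, a smooth state cost, Hölder continuous states and bounds, and a Slater point. Let $\delta_N$ be the Gelfand numbers of the control-to-state mapping. We construct a deterministic barrier method with control error $O(\delta_N N^{-3/2})$ after $N$ solves, up to logarithmic factors in the number of solves. Subproblems that involve no PDE are solved exactly and are not counted. If the PDE is accessible only through such solves, this rate is optimal in the worst case, even among randomized methods. In the class of problems with prescribed Gelfand numbers it remains optimal among deterministic methods that may solve weighted Newton systems at unit cost.

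**Key words.** barrier methods, state constraints, oracle complexity, reduced bases

**AMS subject classifications.** 90C51, 49M05, 90C60

## 1. Introduction

Barrier methods for state constraints were given a function space theory by Schiela [16]. He showed that the central path converges and that rational barriers of high order keep the state strictly feasible. The purpose of such a theory is to obtain algorithms whose effort depends on the requested accuracy and not on a mesh. This raises two questions: how small can the effort be, and does a barrier method attain the minimum?

Convergence of a Newton path-following scheme is proved in [17]. Kruse and Ulbrich [12] give complexity estimates for an infeasible, self-concordant variant. Azmi and De Marchi [1] bound the work of a proximal barrier method under additional hypotheses on its inner iterates. For discretized problems one can also use general results on Newton steps [4, 13]. A Newton step, however, is a coupled and increasingly ill-conditioned system, and solving it iteratively may take many state and adjoint solves.

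We count these solves directly. In this measure, accelerated smoothing [15] gives a control error of order $N^{-1}$, up to logarithms. The closest work concerns finite matrix games. There Karmarkar, O'Carroll, and Sidford [9, 10] recently reached accuracy of order $N^{-3/2}$ with about $N$ matrix-vector products, matching a lower bound of Kornowski and Shamir [11] for deterministic methods. These rates do not use the smoothing property of a PDE. Model reduction does use it: the best model of dimension $N$ has error $\delta_N$.

We show that the two gains multiply, and that no further gain is possible in the worst case (Theorems 2.3 and 2.4). For states in $H^s$ on a $d$-dimensional cube with $s>d/2$, the optimal control error is $N^{-1-s/d}$ up to logarithms. The upper bound allows control constraints and assumes nothing about the active set. The lower bounds are worst cases over a class of operators. They do not apply to solvers that exploit one explicitly known PDE.

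Several ideas are borrowed. Learning a low-rank model during the iteration, and restraining the dual variables by a dyadic family of earlier iterates, come from [9, 10]. The form of the step follows [6], and the determinant argument of section 5 is modeled on the analysis of greedy reduced bases [5]. The first lower bound combines the ill-conditioned equations of [14] with Gaussian conditioning as in [3].

The main new step in the upper bound is to show that all barrier multipliers of a stage lie below one function of polylogarithmic mass. This lets the determinant argument exploit smoothing without knowing a good subspace. We also construct an adversary that resists exact Newton solves.

## 2. State constrained problems and their cost

We consider
$$\min_{u\in U}\ j(u):=f(u)+g(u)\quad\text{s.t.}\quad s(u):=Su-\psi\ge 0\ \text{ on } Q. \tag{2.1}$$
For a state equation $Ay=Bu$, the operator $S$ is $A^{-1}B$ followed by restriction to $Q$. Two-sided bounds are included by taking two disjoint copies of $Q$ and the operator $(S,-S)$.

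### 2.1. Spaces and functionals

*Assumption* 2.1.

- (i) $Q\subset\mathbb R^d$ is compact. It carries a probability measure $dt$ for which every ball of radius $R\le1$ centered in $Q$ has measure at least $c_QR^d$, with $0<c_Q\le1$.
- (ii) $U$ is a real Hilbert space. For some $0<\beta\le1$, the operator $S:U\to C^{0,\beta}(Q)$ is linear and bounded, and $\psi\in C^{0,\beta}(Q)$.

Part (i) holds for sets with a cone property and for finite sets.

*Assumption* 2.2.

- (i) $g:U\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, and strongly convex with modulus $\alpha>0$.
- (ii) $f$ is convex with an $L_f$-Lipschitz gradient, which can be evaluated by one state and one adjoint solve.
- (iii) A point $\breve u\in\operatorname{dom}g$ with $s(\breve u)\ge\vartheta>0$ is known.

Thus $f$ is the state cost, while $g$ contains the Tikhonov term, control bounds, and any sparsity term. Problem (2.1) has a unique solution $u_*$, and
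$$\tfrac\alpha2\|u-u_*\|^2\le j(u)-j(u_*)\quad\text{for all feasible }u. \tag{2.2}$$

### 2.2. Solves and smoothing

A *PDE solve* is one solution of the state or the adjoint equation. In particular, it provides $Su$ for a given $u$, or $S^*\phi$ for a given measure $\phi$ on $Q$. Functions are identified with measures via $dt$.

A method knows $g$, $\psi$, $\breve u$, and bounds for the constants above. Arithmetic is exact. Operations that involve no PDE solve are free, including convex minimization over stored states.

A *Newton solve* takes a positive measure $w$, a signed measure $\phi$, and $v\in U$. It returns $u$ and $Su$, where
$$u+S^*(w\,Su)=v+S^*\phi. \tag{2.3}$$
If the Hessian of $j$ is the identity, the Newton systems of pointwise barrier, penalty, and augmented Lagrangian methods have this form. The case $w=0$ contains both kinds of PDE solve.

Smoothing is measured by the Gelfand numbers
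$$\delta_k(S):=\inf_{\operatorname{codim}W\le k}\ \sup_{v\in W,\ \|v\|\le1}\|Sv\|_{C(Q)},$$
where $W$ ranges over closed subspaces of $U$.

### 2.3. Main results

**THEOREM 2.3.** *Let Assumptions 2.1 and 2.2 hold. Let $N\ge1$ and $0<\varepsilon\le1/2$ satisfy*
$$\delta_N(S)^2\le N^3\varepsilon. \tag{2.4}$$
*Given $N$ and $\varepsilon$, the deterministic method of section 6 computes $u\in\operatorname{dom}g$ with*
$$\min_Q s(u)>0,\qquad j(u)-j(u_*)\le C\varepsilon,\qquad\|u-u_*\|\le C\sqrt\varepsilon,$$
*using at most $CN\ln^5(N/\varepsilon)$ PDE solves. The constant $C$ is independent of $N$ and $\varepsilon$.*

*If $f=0$, the exponent $5$ can be replaced by $4$. Then $C$ depends only on $d$, $\beta$, $c_Q$, $\alpha$, $\vartheta$, and bounds for $g(\breve u)-\inf g$ and for the norms in Assumption 2.1.*

For the lower bounds let $U=\ell_2$, and let $e_0$ be a fixed unit vector. We use the data
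$$f=0,\qquad g(u)=\tfrac12\|u+e_0\|^2,\qquad\breve u=2e_0,\qquad\vartheta=1. \tag{2.5}$$

**THEOREM 2.4.** *Let $N\ge1$ and $0<\delta\le1$. Consider the problems with data (2.5) for which $Se_0=1$, $\operatorname{rank}S\le9N$, and $\|Sv\|_{C(Q)}\le\delta\|v\|$ for $v\perp e_0$. There is an absolute constant $c>0$ with the following properties.*

- *(i) Let $Q=[0,1]^d$. For every randomized method with at most $N$ PDE solves there is such a problem on which the output $u$ satisfies $\|u-u_*\|\ge c\,\delta N^{-3/2}$ with probability at least $1/3$.*
- *(ii) Let $Q$ be a suitable finite subset of $[0,1]$. For every deterministic method with at most $N$ Newton solves there is such a problem on which $\|u-u_*\|\ge c\,\delta N^{-3/2}$.*

*These problems satisfy Assumption 2.1 with $\beta=1$. The norms in that assumption and $1/c_Q$ are bounded by a polynomial in $N$.*

Let $1\ge d_1\ge d_2\ge\dots>0$ be any sequence. With $\delta=d_{9N}$ the problems of Theorem 2.4 satisfy $\delta_k(S)\le d_k$ for all $k\ge1$. Hence $N$ solves leave an error of at least $c\,d_{9N}N^{-3/2}$. On the other hand, $N$ solves times a logarithmic factor give the error $O(d_NN^{-3/2})$. By Proposition 6.5, the polynomially large constants of the hard problems affect only this logarithmic factor.

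### 2.4. Outline

Section 3 translates the results into rates for PDEs. Sections 4 and 5 provide estimates for barrier functionals and reduced spaces. Theorem 2.3 is proved in section 6 and Theorem 2.4 in section 7.

## 3. Examples

### 3.1. States in a Sobolev space

Let $Q$ be the closure of a bounded Lipschitz domain, and let $S:U\to H^s(Q)$ be bounded with $s>d/2$. Extend the states linearly to periodic $H^s$-functions on a cube. If the $O(K^d)$ Fourier coefficients of frequency at most $K$ vanish, the Cauchy–Schwarz inequality gives $\|y\|_\infty\le CK^{d/2-s}\|y\|_{H^s}$. Therefore
$$\delta_k(S)\le Ck^{1/2-s/d}. \tag{3.1}$$

**COROLLARY 3.1.** *Let $Q=[0,1]^d$ and $s>d/2$. Consider all problems with data (2.5), $\|S\|_{U\to H^s}\le2$, and $\|\psi\|_{H^s}\le2$. Let $\mathrm{err}_N$ be the smallest worst-case value of $\mathbb E\|u-u_*\|$ attainable with $N\ge2$ PDE solves. For deterministic and for randomized methods,*
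$$c\,N^{-1-s/d}\le\mathrm{err}_N\le C\,(N/\ln^4N)^{-1-s/d},$$
*where $c$ and $C$ depend only on $s$ and $d$.*

The upper bound follows from (3.1) and Theorem 2.3. The lower bound is proved in section 7.1.

For $H^2$-regular elliptic control problems, Theorem 2.3 gives accuracy $\varepsilon$ in the functional with $\varepsilon^{-1/4}$ solves if $d=2$ and with $\varepsilon^{-3/10}$ solves if $d=3$, up to logarithms.

### 3.2. Rough coefficients and distant controls

Under Assumption 2.1 alone, requiring the state to vanish on a net of $k$ points gives $\delta_k\le Ck^{-\beta/d}$. The resulting rate is $N^{-3/2-\beta/d}$. This applies to elliptic equations with discontinuous coefficients whenever the states are Hölder continuous.

Now suppose that the control acts away from $Q$. More precisely, let all states solve $-\operatorname{div}(\kappa\nabla y)+ay=0$ in a fixed neighborhood $\Omega'$ of $Q$, with $\|y\|_{L_2(\Omega')}\le C\|u\|$. Here $\kappa$ is bounded and uniformly elliptic, and $a\ge0$ is bounded.

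We argue as in [2]. Between two fixed neighborhoods of $Q$ insert $K$ nested ones at distances of order $1/K$. Require $y$ to have mean zero on the cells of a grid of width $c/K$, which makes $O(K^d)$ conditions. For small $c$, the Poincaré and Caccioppoli inequalities halve the $L_2$-norm from each neighborhood to the next smaller one. The interior estimates [8, Theorem 8.24] give $\delta_k\le C\exp(-ck^{1/d})$. Thus $O(\ln^{d+5}(1/\varepsilon))$ solves suffice.

## 4. Barrier functionals of high order

Until section 6.4 we take $f=0$ and use the normalization
$$\breve u=0,\quad s(0)\ge1,\quad\alpha=1,\quad\min g=0,\quad g(0)\le1. \tag{4.1}$$
We write $g_*:=g(u_*)\in[0,1]$. Let $L\ge1$ bound the norms of $S$ and $\psi$ in Assumption 2.1. We assume (2.4) with $\varepsilon\le1/8$ and put $\delta:=(N^3\varepsilon)^{1/2}$. Constants $C$ now depend only on $d$ and $\beta$.

Define
$$\Lambda:=C_2\ln\frac{LN}{c_Q\varepsilon},\qquad q:=1+\lceil25d\Lambda/\beta\rceil .$$
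Let $n$ be the least power of two with $n\ge C_1\Lambda^2N$, and let $\nu:=1+\log_2n$. The constant $C_1\ge1$ is fixed in section 6.3. Afterwards $C_2\ge1$ is chosen so large that $\Lambda\ge\max\{10,\nu\}$.

For $\varepsilon\le\mu\le1/8$ and $\sigma>0$ set
$$l(\sigma):=\mu\Big(\frac\mu\sigma\Big)^{q-1},\qquad\lambda(\sigma):=-l'(\sigma)=(q-1)\Big(\frac\mu\sigma\Big)^q,\qquad\gamma:=\frac\mu q,$$
and let $l=+\infty$ for $\sigma\le0$. Up to a constant factor, $l$ is the rational barrier of order $q$ from [16]. We write
$$b(x):=\int_Ql(s(x))\,dt,\qquad E(x):=g(x)-g_*+b(x).$$
If $b(x)<\infty$, then $x$ satisfies the state constraint. Hence $E\ge0$.

The first lemma is a quantitative form of [16, Lemma 7.1].

**LEMMA 4.1.** *If $\|x\|\le e^\Lambda$ and $b(x)\le e^\Lambda$, then $s(x)\ge\mu/2$ on $Q$.*

*Proof.* The Hölder constant of $s(x)$ is at most $2e^{2\Lambda}$, and $\mu\ge e^{-\Lambda}$. If $s(x)(t)<\mu/2$, then $s(x)<3\mu/4$ on the ball of radius $e^{-4\Lambda/\beta}$ around $t$. Since $25\ln(4/3)>7$, this gives
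$$b(x)\ge\mu\,(4/3)^{q-1}c_Q\,e^{-4d\Lambda/\beta}>e^{-2\Lambda+3d\Lambda/\beta}\ge e^\Lambda.\qquad\square$$

**LEMMA 4.2.**

*(i) For $\sigma,\hat\sigma\ge\mu/4$,*
$$l(\hat\sigma)-l(\sigma)+\lambda(\sigma)(\hat\sigma-\sigma)\ge\frac\gamma4\Big(\sqrt{\lambda(\hat\sigma)}-\sqrt{\lambda(\sigma)}\Big)^2.$$

*(ii) Let $\sigma\ge\mu/2$, $|w|\le1/100$, and $\hat\sigma=\sigma+\gamma w$. Then $\hat\sigma\ge\mu/4$ and*
$$\Big|\sqrt{\lambda(\hat\sigma)}-\sqrt{\lambda(\sigma)}\Big|\le2|w|\sqrt{\lambda(\sigma)},\qquad l(\hat\sigma)\le l(\sigma)-\gamma\lambda(\sigma)w+2\gamma\lambda(\sigma)w^2.$$

*Proof.* Put $a=\lambda(\sigma)$ and $\hat a=\lambda(\hat\sigma)$. The left side of (i) equals $\int_\sigma^{\hat\sigma}(a-\lambda(t))\,dt$. Substitute $\xi=\lambda(t)$ and use $\lambda'(t)=-q\lambda(t)/t$ and $t\ge\mu/4$. The integral is then at least
$$\frac\gamma4\int_a^{\hat a}\Big(1-\frac a\xi\Big)d\xi=\frac\gamma4\Big(\hat a-a-a\ln\frac{\hat a}a\Big).$$
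Now $\ln x\le2(\sqrt x-1)$ gives (i).

In (ii) we have $\hat\sigma=(1+\theta)\sigma$ with $|\theta|\le2|w|/q$, so that $(1-|\theta|)^{-q-1}\le2$. The first estimate follows from the mean value theorem for $(1+\theta)^{-q/2}$. The second follows from Taylor's formula, because $l''\le2l''(\sigma)\le4\lambda(\sigma)/\gamma$ between $\sigma$ and $\hat\sigma$. $\square$

## 5. Reduced spaces of adjoint states

Suppose that the right-hand sides of several adjoint solves are controlled by a single measure $\pi$. Then only few of the solutions can be far from the span of the earlier ones. We write $|\pi|$ for the total mass of $\pi$.

**LEMMA 5.1.** *Let $\pi$ be a finite positive measure on $Q$. Let $\varphi_1,\dots,\varphi_n$ lie in the unit ball of $L_2(\pi)$, and put $p_i:=S^*(\varphi_i\pi)$. Then*
$$\min_{1\le i\le n}\operatorname{dist}\big(p_i,\operatorname{span}\{p_1,\dots,p_{i-1}\}\big)\le4\delta\sqrt{|\pi|/n}.$$

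*Proof.* Let $T$ be $S$ regarded as a mapping into $L_2(\pi)$, with singular values $t_1\ge t_2\ge\cdots$. Clearly $t_1\le L|\pi|^{1/2}$.

Let $P_W$ be the orthogonal projection onto a closed subspace $W$ of codimension at most $N$. Let $a_t\in U$ represent the functional $v\mapsto(Sv)(t)$. The squared Hilbert–Schmidt norm of $TP_W$ is
$$\int_Q\|P_Wa_t\|^2\,d\pi\le|\pi|\,\|S|_W\|^2_{W\to C(Q)},$$
and $T-TP_W$ has rank at most $N$. Taking the infimum over $W$ and using (2.4), we obtain $\sum_{i>N}t_i^2\le\delta^2|\pi|$.

The product of the $n$ distances is the volume spanned by the vectors $p_i=T^*\varphi_i$. It is at most $t_1\cdots t_n$. By the inequality of arithmetic and geometric means,
$$(t_1\cdots t_n)^{1/n}\le\delta\sqrt{\frac{|\pi|}{n-N}}\,\Big(\frac{L\sqrt n}\delta\Big)^{N/n}.$$
We have $\ln(L\sqrt n/\delta)\le2\Lambda\le n/N$ and $n\ge2N$. So the right side is at most $\sqrt2\,e\,\delta\sqrt{|\pi|/n}$. $\square$

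## 6. The path-following scheme

### 6.1. One stage

A stage works with a fixed $\mu$. It starts from a point $u_0$ with
$$s(u_0)\ge\mu,\qquad E(u_0)\le16\mu. \tag{6.1}$$
Put
$$\tau:=\frac1{2n},\qquad M:=16\nu n,\qquad\rho:=8\sqrt{\mu/n}.$$
Sums over $m$ run through the $\nu$ lags $m=1,2,4,\dots,n$. Note that $\sum_m1/(2m)=1-\tau$ and $\tau M=8\nu$.

The method maintains a finite-dimensional space $V\subset U$ together with the states of a basis of $V$. The orthogonal projection onto the current $V$ is denoted by $P$.

**ALGORITHM 6.1.** Set $x_i:=u_0$ and $\lambda_i:=\lambda(s(u_0))$ for $i\le0$. Set $V:=\operatorname{span}\{u_0,S^*\lambda_0\}$. For $i=1,\dots,M$ do the following.

1. With $\bar x:=\sum_mx_{i-m}/(2m)$, compute the minimizer $z$ of
$$\tau g(z)+b(\bar x+\tau Pz)\quad\text{s.t.}\quad\|z-Pz\|\le\rho. \tag{6.2}$$
Put $e:=z-Pz$ and $w:=\tau Se/\gamma$.
2. If $|w(t)|>1/100$ for some $t$, add to $V$ the image under $S^*$ of the Dirac measure at $t$, and return to step 1.
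3. If $\int_Q\lambda_{i-1}w^2\,dt>\tau$, add $S^*(\lambda_{i-1}w)$ to $V$, and return to step 1.
4. Accept the trial. Set $x_i:=\bar x+\tau z$ and $\lambda_i:=\lambda(s(\bar x+\tau Pz))$. Add $e$ and $S^*\lambda_i$ to $V$.

Return the mean $\bar u$ of $x_1,\dots,x_M$.

All earlier iterates lie in $V$, so (6.2) involves only stored states. This problem is strongly convex, lower semicontinuous, and finite at $u_0$. It therefore has a unique solution. Each trial costs at most three PDE solves: one for $Se$, one adjoint solve, and one for the state of the resulting vector.

We write $P_i,z_i,e_i,w_i$ for the quantities of the $i$th accepted trial, and define
$$r_i:=(I-P_i)S^*\lambda_i,\qquad\eta_{i,m}:=\big\|\sqrt{\lambda_i}-\sqrt{\lambda_{i-m}}\big\|_{L_2(Q)},\qquad Z_k:=\sum_{i=1}^k\sum_m\frac{\eta_{i,m}^2}m.$$
We call $c\in U$ a *comparison point for step $i$* if $E(c)<\infty$ and $z_i+\theta(c-z_i)$ satisfies the constraint of (6.2) for all small $\theta>0$. Since $u_0\in V$, it is a comparison point for every step.

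### 6.2. Bounds on the primal and dual variables

**PROPOSITION 6.2.** *Suppose that $k\ge1$ steps have been accepted, and let $c_i$ be a comparison point for step $i$. Then $s(x_i)\ge\mu/4$ for $i\le k$, and*
$$E(x_k)+\tau\sum_{i=1}^{k-1}E(x_i)+\frac\gamma{32}Z_k\le8\nu\mu+\tau\sum_{i=1}^k\big(E(c_i)+\langle r_i,c_i\rangle+\mu\big). \tag{6.3}$$
*In particular,*
$$E(x_k)\le144\nu\mu,\qquad Z_k\le C\Lambda^2. \tag{6.4}$$

*Proof.* Estimate (6.4) follows from (6.3) with $c_i=u_0$, because $r_i\perp u_0$. We use induction, and may thus assume $E(x_i)\le144\nu\mu$ for $i<k$.

Fix $i\le k$ and let $\tilde x_i:=P_ix_i=\bar x+\tau P_iz_i$. Comparing $z_i$ with $u_0$ in (6.2) and using convexity, we obtain
$$g(x_i)-g_*+b(\tilde x_i)\le\sum_m\frac{E(x_{i-m})}{2m}+\tau E(u_0)\le144\nu\mu.$$
Hence $g(x_i)+b(\tilde x_i)\le19\nu$. By (4.1) and strong convexity, $\|\tilde x_i\|\le\|x_i\|\le\sqrt{38\nu}+\sqrt2$. Lemma 4.1 gives $s(\tilde x_i)\ge\mu/2$, so $b$ is differentiable at $\tilde x_i$. Since $s(x_i)=s(\tilde x_i)+\gamma w_i$, Lemma 4.2(ii) applies and gives $s(x_i)\ge\mu/4$.

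Put $\omega_i:=(\int\lambda_iw_i^2\,dt)^{1/2}$, and $\omega_i:=0$ for $i\le0$. Optimality of $z_i$ in the direction $c_i-z_i$ gives
$$\langle\lambda_i,S(c_i-P_iz_i)\rangle=\langle\lambda_i,SP_i(c_i-z_i)\rangle+\langle r_i,c_i\rangle\le g(c_i)-g(z_i)+\langle r_i,c_i\rangle. \tag{6.5}$$

By Lemma 4.2(ii), the function $\sqrt{\lambda(s(x_{i-m}))}$ has $L_2$-distance at most $2\omega_{i-m}$ from $\sqrt{\lambda_{i-m}}$. Its squared distance from $\sqrt{\lambda_i}$ is therefore at least $\eta_{i,m}^2/2-4\omega_{i-m}^2$. Lemma 4.2(i) and convexity yield
$$b(x_{i-m})\ge b(\tilde x_i)-\langle\lambda_i,S(x_{i-m}-\tilde x_i)\rangle+\frac\gamma8\eta_{i,m}^2-\gamma\omega_{i-m}^2,$$
$$b(c_i)\ge b(\tilde x_i)-\langle\lambda_i,S(c_i-\tilde x_i)\rangle.$$
Add these inequalities with weights $1/(2m)$ and $\tau$. The linear terms combine to $-\tau\langle\lambda_i,S(c_i-P_iz_i)\rangle$. With (6.5) and convexity of $g$ we get
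$$g(x_i)-g_*+b(\tilde x_i)+\frac\gamma{16}\sum_m\frac{\eta_{i,m}^2}m\le\sum_m\frac{E(x_{i-m})+\gamma\omega_{i-m}^2}{2m}+\tau\big(E(c_i)+\langle r_i,c_i\rangle\big). \tag{6.6}$$

It remains to replace $b(\tilde x_i)$ by $b(x_i)$. Write $\eta=\eta_{i,1}$. The trial has passed steps 2 and 3, so
$$\omega_i\le\sqrt\tau+\eta/100.$$
Moreover $\int\lambda_{i-1}w_i\,dt=0$, because $S^*\lambda_{i-1}\in V$ and $e_i\perp V$. Factoring $\lambda_i-\lambda_{i-1}$ as a difference of squares gives
$$\Big|\int\lambda_iw_i\,dt\Big|\le\eta\,(\omega_i+\sqrt\tau).$$
By Lemma 4.2(ii) and the inequality $2\eta\sqrt\tau\le\eta^2/64+64\tau$,
$$b(x_i)-b(\tilde x_i)+\gamma\omega_i^2\le\gamma\big(\eta(\omega_i+\sqrt\tau)+3\omega_i^2\big)\le\gamma\Big(\frac{\eta^2}{32}+70\tau\Big)\le\frac\gamma{32}\eta^2+\tau\mu. \tag{6.7}$$
The last step uses $q\ge70$.

Add (6.6) and (6.7), and sum over $i\le k$. The terms $\omega^2$ on the right are dominated by those on the left. Each $E(x_i)$ with $1\le i<k$ occurs on the right with total weight at most $1-\tau$. The indices $i-m\le0$ contribute at most $\nu E(u_0)/2\le8\nu\mu$. This proves (6.3). $\square$

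The next lemma is the reason for using all dyadic lags. Its proof is a chaining argument of Rademacher–Menshov type.

**LEMMA 6.3.** *The envelope $\pi:=\max_{0\le i\le k}\lambda_i$ of the accepted multipliers satisfies $|\pi|\le C\Lambda^3$.*

*Proof.* Fix $t\in Q$ and put $a_i:=\sqrt{\lambda_i(t)}$. Let $A_m$ be the mean of $a_{i-m+1},\dots,a_i$. Then $A_1=a_i$, and
$$A_m-A_{2m}=\frac1{2m}\sum_{i-m<h\le i}(a_h-a_{h-m}),\qquad A_n-a_0=\frac1n\sum_{h=1}^i(a_h-a_{h-n}).$$
Sum the first identity over the lags $m<n$ and add the second. The Cauchy–Schwarz inequality gives
$$(a_i-a_0)^2\le\Big(\frac\nu4+\frac Mn\Big)\sum_{h=1}^k\sum_m\frac{(a_h-a_{h-m})^2}m.$$
The right side does not depend on $i$, and $\lambda_0\le q$ by (6.1). Taking the maximum over $i$ and integrating, we find $|\pi|\le2q+34\nu Z_k$. The claim follows from (6.4). $\square$

### 6.3. Termination and accuracy

**PROPOSITION 6.4.** *If $C_1$ is sufficiently large, Algorithm 6.1 rejects fewer than $2n$ trials. Its output satisfies $s(\bar u)\ge\mu/4$ and $E(\bar u)\le6\mu$.*

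*Proof.* The choice of $n$ and $\mu\ge\varepsilon$ give
$$\delta\le C_1^{-3/2}\Lambda^{-3}\sqrt\mu\,n^{3/2}. \tag{6.8}$$
We apply Lemma 5.1 three times. In each case the earlier vectors already belong to $V$ when the next one is formed.

*Rejections in step 2.* Since $e\perp V$ and $\|e\|\le\rho$, the added vector has distance from $V$ at least
$$\frac{|Se(t)|}\rho>\frac\gamma{100\tau\rho}=\frac{\sqrt\mu\,n^{3/2}}{400q}\ge4\delta,$$
provided $C_1$ is large. In particular, the points $t$ are distinct. If there were $n$ such rejections, Lemma 5.1 would fail for the sum of the $n$ Dirac measures and the indicator functions of their points.

*Rejections in step 3.* Suppose that $n$ of them occur. Let $\pi$ be the envelope of the multipliers accepted up to then. For each rejection put
$$\chi:=\Big(\int\lambda_{i-1}(Se)^2dt\Big)^{1/2}>\frac\gamma{\sqrt\tau},\qquad\varphi:=\frac{\lambda_{i-1}Se}{\chi\,\pi}.$$
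Then $\|\varphi\|_{L_2(\pi)}\le1$, and $S^*(\varphi\pi)$ is a multiple of the added vector. Its inner product with $e$ is $\chi$. Its distance from $V$ is therefore at least $\chi/\rho>\sqrt\mu\,n/(6q)$. By (6.8) and Lemma 6.3, this exceeds $4\delta\sqrt{|\pi|/n}$ for large $C_1$, contrary to Lemma 5.1.

*Accuracy.* We now know that all $M$ steps are accepted. Let $\pi$ be the final envelope. We have
$$r_i=(I-P_i)S^*(\lambda_i-\lambda_{i-1}),\qquad\Big\|\frac{\lambda_i-\lambda_{i-1}}\pi\Big\|_{L_2(\pi)}\le2\eta_{i,1}.$$
By Lemma 5.1, fewer than $n$ steps violate
$$\|r_i\|\le8\delta\,\eta_{i,1}\sqrt{|\pi|/n}. \tag{6.9}$$

Let $v:=(1-\mu)u_*$. By (4.1), $s(v)\ge\mu$ and $g(v)-g_*\le\mu$, so $E(v)\le2\mu$. By (2.2) and (6.1), $\|v-u_0\|^2\le50\mu$.

Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{e_i,r_i\}$. These spaces are mutually orthogonal and orthogonal to $u_0$. By Bessel's inequality, fewer than $n$ steps violate
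$$\|\Pi_iv\|<\rho. \tag{6.10}$$

Call a step good if (6.9) and (6.10) hold. Then $v$ is a comparison point for this step. This is clear if $\|e_i\|<\rho$. If $\|e_i\|=\rho$, it follows from
$$\langle e_i,(I-P_i)(v-z_i)\rangle=\langle e_i,\Pi_iv\rangle-\rho^2<0.$$
Moreover, (6.4), Lemma 6.3, and (6.8) give
$$\sum_{i\text{ good}}\langle r_i,v\rangle\le8\rho\delta\sqrt{|\pi|/n}\,\sqrt{MZ_M}\le C\Lambda^3\rho\delta\le M\mu$$
for large $C_1$.

Apply (6.3) with $c_i=v$ in the good steps and $c_i=u_0$ in the others. The other steps contribute at most $2n\cdot16\mu\le M\mu$ to $\sum E(c_i)$. Since $8\nu=\tau M$, we obtain
$$\frac1M\sum_{i=1}^ME(x_i)\le\mu+2\mu+\mu+\mu+\mu=6\mu.$$
Convexity completes the proof. $\square$

### 6.4. Reduction of the barrier parameter

**PROPOSITION 6.5.** *Let $f=0$ and $\varepsilon\le1/8$, and assume (2.4) and (4.1). A strictly feasible $u$ with $g(u)-g_*\le12\varepsilon$ can be computed with at most $CN\ln^4(LN/(c_Q\varepsilon))$ PDE solves, where $C=C(d,\beta)$.*

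*Proof.* The point $u_0=0$ satisfies (6.1) for $\mu=1/8$. After a stage put $\mu':=\mu/2$ and $u_0':=(1-\mu')\bar u$. Then $s(u_0')\ge\mu'$ and $g(u_0')-g_*\le13\mu'$. The new barrier term is at most $\mu'$, so (6.1) holds for $\mu'$.

We stop after the stage with $\varepsilon\le\mu<2\varepsilon$. There are $O(\Lambda)$ stages, and each takes $O(M)=O(N\Lambda^3)$ solves. $\square$

*Proof of Theorem 2.3.* First let $f=0$, and let $G>0$ bound $g(\breve u)-\inf g$. Move the origin to $\breve u$, divide $s$ by $\vartheta$, replace $g$ by $(g-\inf g)/G$, and multiply the squared norm by $\alpha/G$. This gives (4.1).

The Gelfand numbers change by a constant factor. They are nonincreasing, so replacing $N$ by a constant multiple restores (2.4), even with a fixed fraction of $\varepsilon$ in place of $\varepsilon$. Proposition 6.5 therefore yields a strictly feasible point with error at most $\varepsilon$ in the original functional.

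For general $f$ we use proximal gradient steps. Let $u^0:=\breve u$. Compute $u^{i+1}$ as above, with accuracy $\varepsilon$, for the functional
$$g_i(u):=g(u)+f(u^i)+\langle\nabla f(u^i),u-u^i\rangle+\tfrac{L_f}2\|u-u^i\|^2.$$
We may assume $L_f\ge\alpha$. We have $j\le g_i\le j+\frac{L_f}2\|\cdot-u^i\|^2$.

Put $\Delta_i:=j(u^i)-j(u_*)$ and $\theta:=\alpha/(2L_f)$. Evaluating $g_i$ at $u^i+\theta(u_*-u^i)$ and using (2.2) gives
$$\Delta_{i+1}\le(1-\theta/2)\Delta_i+\varepsilon.$$
Thus $\Delta_i\le\Delta_0+1/\theta$, and the iterates stay in a fixed bounded set. By strong convexity of $g$, the numbers $g_i(\breve u)-\inf g_i$ are then bounded uniformly, so one constant $G$ serves for all $i$. After $O(\ln(1/\varepsilon))$ steps we have $\Delta_i\le C\varepsilon$. The norm estimate follows from (2.2). $\square$

## 7. Lower bounds

In this section the letters of sections 4–6 are free again. We write controls as $u=\eta e_0+x$ with $x\perp e_0$, so that
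$$g(u)=\tfrac12+\eta+\tfrac12\|u\|^2.$$
Our constructions give $\|Sx\|_\infty\le C\delta\|x\|$ with an absolute constant $C$. Replacing $\delta$ by $\delta/C$ then yields Theorem 2.4 as stated.

### 7.1. Randomized methods with PDE solves

**LEMMA 7.1.** *Let $n=8N$, let $G$ be an $n\times n$ matrix with independent standard normal entries, and let $b$ be a fixed unit vector. Suppose that $\hat x$ is computed from $N$ adaptively chosen products with $G$ or $G^T$. Then $|\hat x-G^{-1}b|\ge1/12$ with probability at least $0.43$.*

*Proof.* We may fix the random choices of the method, and we reveal more than it asks for. We maintain the following situation after $t$ products.

- In known orthonormal bases, all of $G$ is known except for a square block $X_t$ of size $r=n-t$.
- Conditionally on what is known, $X_t$ is standard Gaussian.
- The part of $G^{-1}b$ that belongs to the columns of this block is $X_t^{-1}b_t$, where $b_t$ is known.

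Initially $X_0=G$ and $b_0=b$.

A product with $G$ requires $X_tv$ for one unit vector $v$. We reveal $X_tv=aw$ with $|w|=1$ and $a>0$, and also $X_t^Tw$. The compression $X_{t+1}$ of $X_t$ from $v^\perp$ to $w^\perp$ is again Gaussian. The vector $b_{t+1}$ is the projection of $b_t$ onto $w^\perp$. Since $w$ is uniformly distributed on the sphere,
$$\mathbb E|b_{t+1}|^{-2}=\frac{r-2}{r-3}\,|b_t|^{-2}.$$

A product with $G^T$ requires $X_t^Tw$ for one unit vector $w$. We reveal $X_t^Tw=av$ with $|v|=1$ and $a>0$, and also the projection $c$ of $X_tv$ onto $w^\perp$. Then $a^2\sim\chi^2_r$. The vector $c$ and the compression $X_{t+1}$ are standard Gaussian, independent of $a$ and of each other. Writing $b_t=b_ww+b'$ with $b'\perp w$ and eliminating one unknown, we obtain
$$b_{t+1}=b'-b_wc/a.$$
Choose a line in $w^\perp$ that contains $b'$, and let $c_\perp$ be the part of $c$ orthogonal to this line. The vector
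$$k:=b'-\big(ab_w+\langle c,b'\rangle\big)\,c_\perp/|c_\perp|^2$$
satisfies $\langle k,b_{t+1}\rangle=|b_t|^2$. Since $\mathbb E|c_\perp|^{-2}=1/(r-4)$,
$$\mathbb E|k|^2=|b'|^2+\frac{rb_w^2+|b'|^2}{r-4}\le\frac r{r-4}|b_t|^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E|b_{t+1}|^{-2}\le\frac r{r-4}|b_t|^{-2}$.

In both cases the factor is at most $1+1/N$, because $r-4\ge4N$. So $\mathbb E|b_N|^{-2}\le e$, and $|b_N|\ge1/6$ with probability at least $0.92$.

The norm of a column of an inverse matrix is the reciprocal distance of one row from the span of the others. Hence, conditionally, $|X_N^{-1}b_N|$ is distributed as $|b_N|/|\xi|$ with $\xi$ standard normal. It is at least $|b_N|/2$ with probability at least $0.95$. Finally, $X_N$ and $-X_N$ have the same conditional law. One of the vectors $\pm X_N^{-1}b_N$ has distance at least $|X_N^{-1}b_N|$ from any given guess. The claim follows from $0.92\cdot0.95/2>0.43$. $\square$

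*Proof of Theorem 2.4(i).* Let $\varphi_1,\dots,\varphi_n$ be scaled translates of one smooth, compactly supported function with range $[-1,1]$. We place their supports in disjoint subcubes of $Q$ with side of order $n^{-1/d}$. Identify $\mathbb R^n$ with a subspace of $e_0^\perp$, and let $S$ vanish on the orthogonal complement of this subspace and $e_0$. With $b=(1,0,\dots,0)^T$ set
$$S(\eta e_0+x):=\eta+\frac\delta{\sqrt n}\sum_i(Gx)_i\varphi_i,\qquad\psi:=\kappa\varphi_1,\qquad\kappa:=\frac{\delta^2}{K^2n^2}.$$
Here $K\ge1$ is an absolute constant for which the event
$$\|G\|\le K\sqrt n,\qquad\|G^{-1}\|\le K\sqrt n,\qquad|G^{-1}b|\le K \tag{7.1}$$
has probability at least $0.95$. It exists by the standard bounds on extreme singular values of Gaussian matrices [7] and by the law of $|G^{-1}b|$ noted above. On this event the problem belongs to the class of the theorem.

The state constraint reads $\eta\ge|\delta n^{-1/2}Gx-\kappa b|_\infty$. Put
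$$x_*:=\frac{\kappa\sqrt n}\delta G^{-1}b=\frac\delta{K^2n^{3/2}}G^{-1}b.$$
This point is feasible with $\eta=0$. Every feasible $(\eta,x)$ satisfies $|G(x-x_*)|\le n\eta/\delta$. By (7.1),
$$\langle x_*,x-x_*\rangle\ge-|x_*|\,\|G^{-1}\|\,n\eta/\delta\ge-\eta.$$
This is the optimality condition, so $u_*=x_*$.

Each PDE solve can be simulated by one product with $G$ or $G^T$. By Lemma 7.1, with probability at least $0.38$ the event (7.1) occurs and the error is at least $\delta/(12K^2n^{3/2})$. Averaging over $G$ gives a fixed matrix with the asserted property. $\square$

*Proof of the lower bound in Corollary 3.1.* We have $\|\sum a_i\varphi_i\|_{H^s}\le Cn^{s/d-1/2}|a|$. This follows by scaling for integer $s$ and by interpolation otherwise. Take $\delta=c\,n^{1/2-s/d}$ with small $c$. On the event (7.1) the problem then lies in the class of the corollary, and the error bound becomes $c\,N^{-1-s/d}$. $\square$

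*Remark* 7.2. For $s=2$ these problems can be written with the Poisson equation. Choose a smooth domain $\Omega\supset Q$, replace the constant function in $S$ by a cutoff function equal to one on $Q$, and put $B:=-\Delta S$. The state then solves $-\Delta y=Bu$ with zero boundary values. The unknown operator $B:U\to L_2(\Omega)$ is bounded independently of $N$.

### 7.2. Deterministic methods with Newton solves

The problems of section 7.1 are essentially linear equations, so they are easy for Newton solves. We now hide a chain of inequalities $x_1\le x_2\le\cdots$ instead. Each link is surrounded by many harmless constraints, which absorb the multiplier of the Newton step.

We use the following consequence of Auerbach's lemma. If $\mathcal L\subset\mathbb R^Q$ is a subspace and $D_1,D_2,\dots\subset Q$ are disjoint, then
$$\sum_h\ \sup_{\ell\in\mathcal L,\ \|\ell\|_1\le1}\|\ell\|_{\ell_1(D_h)}\le\dim\mathcal L. \tag{7.2}$$
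Indeed, $\mathcal L$ has a basis of $\ell_1$-unit vectors in which each such $\ell$ has coefficients of modulus at most one.

*Proof of Theorem 2.4(ii).* Put $n:=2N$, $\omega:=1/(100n^2)$, and $m:=300N/\omega$. Let $Q$ consist of $m^2+1$ equidistant points with the uniform measure. Divide them into a point $i_0$ and $m$ groups of $m$ points. Measures on $Q$ are identified with their vectors of point masses. Let $\psi(i_0)=\delta^2/n^2$ and $\psi=0$ elsewhere.

We construct orthonormal vectors $v_t\perp e_0$ and columns $c_t\in\mathbb R^Q$ for $t=1,\dots,n$. Set
$$S_tu:=\langle u,e_0\rangle+\delta\sum_{h\le t}\langle u,v_h\rangle c_h,\qquad S:=S_n.$$
For $t\le N$ we choose $v_t$ and $c_t$ after seeing the $t$th query $(w,\phi,v)$, and we answer it with $S_t$. Let $u_t$ be the answer, and let $\lambda_t:=\phi-wS_tu_t$. For $t>N$ we put $w=\phi=\lambda_t=0$.

We choose $v_t$ orthogonal to all earlier answers and, if $t>N$, to the output of the method. We will choose $c_t$ orthogonal to
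$$\mathcal K_{t-1}:=\operatorname{span}\{\lambda_1,\dots,\lambda_{t-1}\}.$$
Then $Su_t=S_tu_t$ and $S^*\lambda_t=S_t^*\lambda_t$. So all answers are correct for the final operator $S$.

*Construction of the columns.* We maintain a point $i_t$ such that
$$|\lambda(i_t)|\le\tfrac\omega2\|\lambda\|_1\quad\text{for all }\lambda\in\mathcal K_t. \tag{7.3}$$
This is trivial for $t=0$. For $1\le t<n$ let
$$\mathcal L:=\mathcal K_{t-1}+\operatorname{span}\{\phi,w,wc_1,\dots,wc_{t-1}\},\qquad\dim\mathcal L\le4N.$$
By (7.2) there is a group $D$, not used before, with $\|\ell\|_{\ell_1(D)}\le\frac\omega2\|\ell\|_1$ for all $\ell\in\mathcal L$.

Let $y$ be an extreme point of the set of vectors in $[-1,1]^D$ that are orthogonal to $\mathcal L$, extended by zero. The set $D':=\{|y|=1\}$ has $r\ge m-4N$ elements. Put $Y:=\sum_Dw|y|$. Since $y\perp w$, we have $\sum_{y>0}wy=Y/2$.

Apply (7.2) to the restriction of $\mathcal L$ to $D'$, and note that $\sum_{D'}w\le Y$. By averaging, we find $i_t\in D'$ with
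$$w(i_t)\le\frac{3Y}r,\qquad|\ell(i_t)|\le\frac{12N}r\|\ell\|_{\ell_1(D')}\quad\text{for all }\ell\in\mathcal L. \tag{7.4}$$

Let $c_t^\circ$ equal $-1$ at $i_t$. Let it equal $1$ at $i_{t-1}$ and on $\{y>0\}\setminus\{i_t\}$, and zero elsewhere. By (7.3) and the choice of $D$,
$$|\langle c_t^\circ,\lambda\rangle|\le\omega\|\lambda\|_1\quad\text{for all }\lambda\in\mathcal K_{t-1}.$$
The Hahn–Banach theorem provides $c_t\perp\mathcal K_{t-1}$ with $\|c_t-c_t^\circ\|_\infty\le\omega$.

To verify (7.3), note that each $\lambda\in\mathcal K_t$ has the form $\ell+\xi wc_t$ with $\ell\in\mathcal L$ and $\xi\in\mathbb R$. We have
$$\langle y,wc_t\rangle\ge Y/2-2w(i_t)-\omega Y\ge Y/4.$$
Since $y\perp\ell$, this implies $|\xi|Y\le4\|\lambda\|_1$. Consequently
$$\|\ell\|_{\ell_1(D')}\le\|\lambda\|_1+2|\xi|Y\le9\|\lambda\|_1.$$
By (7.4),
$$|\lambda(i_t)|\le|\ell(i_t)|+2|\xi|w(i_t)\le\frac{108N+24}r\|\lambda\|_1\le\frac\omega2\|\lambda\|_1.$$
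For $t=n$, let $c_n^\circ$ be the indicator of $i_{n-1}$, and correct it in the same way.

Each row of $(c_1^\circ,\dots,c_n^\circ)$ has at most two nonzero entries. Thus $\|Sx\|_\infty\le2\delta\|x\|$ for $x\perp e_0$, and the problem belongs to the class of the theorem.

*Location of the solution.* Let $S^\circ$ be the operator with columns $c_t^\circ$, and write $x_t=\langle u,v_t\rangle$. Its constraints are
$$\eta+\delta x_1\ge\delta^2/n^2,\qquad\eta+\delta(x_{t+1}-x_t)\ge0\quad(1\le t<n),$$
together with constraints of the forms $\eta+\delta x_t\ge0$ and $\eta\ge0$.

The solution of this problem is $u^\circ=\delta n^{-2}\sum_tv_t$, whose norm is $R:=\delta n^{-3/2}$. To see this, give the point $i_t$ the multiplier $(n-t)/n^2$ for $0\le t<n$. These numbers sum to at most one. Put the remaining mass on a constraint $\eta\ge0$. The result is a Lagrange multiplier of total mass one.

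We have $\|S-S^\circ\|_{U\to C(Q)}\le\delta\omega\sqrt n=R/100$. So $u^\circ+(R^2/100)e_0$ is feasible for $S$, and $g(u_*)\le g(u^\circ)+2R^2/100$. On the other hand, the multiplier gives
$$g(u_*)\ge g(u^\circ)+\tfrac12\|u_*-u^\circ\|^2-\tfrac R{100}\|u_*\|.$$
For $\theta:=\|u_*-u^\circ\|/R$ we conclude that $\theta^2/2\le(3+\theta)/100$. Hence $\theta\le0.26$.

The projection of $u^\circ$ onto $\operatorname{span}\{v_{N+1},\dots,v_n\}$ has norm $R/\sqrt2$, and the output is orthogonal to this space. Its error is therefore at least $0.4R=0.4\,\delta(2N)^{-3/2}$. $\square$

## 8. Conclusion and outlook

For strongly convex problems with Hölder continuous states, the worst-case number of black-box PDE solves is determined, up to logarithms, by the Gelfand numbers of the control-to-state mapping. A barrier method attains this number with strictly feasible iterates. The high order of the barrier serves two purposes: it keeps the state at a distance of order $\mu$ from the bound, and through Lemma 4.2 it converts an energy estimate into control of the multipliers.

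We have counted PDE solves only. The arithmetic cost of the reduced problems (6.2) and the effect of inexact solves remain to be analyzed. Our lower bounds do not cover methods that combine randomization with Newton solves, and the rank-dependent bound of [13] suggests that such methods can do better. Semilinear state equations are also left open.
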